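\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\YT}{\hat{Y}_{TS}}
\newcommand{\SRS}{\mathrm{SRSWOR}}
\newcommand{\bx}{\mathbf{x}}

\title{The price of one training subsample in model-assisted estimation:\\
sharp second-phase variance bounds for any algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A model-assisted estimator whose prediction rule is fitted on a
random part of the sample carries a variance component due to that split.
Ria\~no (2026) isolated this second-phase component and showed that its
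share of the variance is of order $H/n$ for $H=o(n)$ fixed cells, leaving
the order open for adaptively fitted rules. We determine the component, up
to a constant factor, for every algorithm and every population. Under
simple random sampling it lies between $\gamma\Lambda$ and $\Lambda$, where
$\Lambda$ is the variance of the estimator's deviation from the nearest
difference estimator and $\gamma$ is an explicit function of the population
and sample sizes. Both constants are optimal, and the inequality extends to
stratified and unequal-probability Poisson designs. For regression trees
under a minimum-node-size rule, the conjectured order $H/n$ fails: every
order between $H/n$ and one occurs, and a linear signal in $d$ covariates
gives a share of order at least $n^{-1/3}H^{(d-4)/(3d)}$ when $H$ is
polynomially smaller than $n^{d/(d+2)}$. For fixed cells of bounded expected
sample size we confirm the conjecture that the share does not vanish.
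Finally, for bounded learners, a vanishing share implies asymptotic
normality about the design expectation.
\end{abstract}

\section{Introduction}

Model-assisted estimators combine predictions for all population units with
a design-weighted sum of sample residuals \citep{sarndal}. Let $s$ be a
sample from a finite population $U$, with inclusion probabilities $\pi_k$,
and let $\hat m_1$ be a prediction rule fitted on a random training
subsample $s_1\subset s$. The total $Y=\sum_{k\in U}y_k$ is estimated by
\begin{equation}\label{eq:ts}
\YT=\sum_{k\in U}\hat m_1(\bx_k)
+\sum_{k\in s}\frac{y_k-\hat m_1(\bx_k)}{\pi_k}.
\end{equation}
\citet{riano} treats the draw of $s_1$ as a second phase of sampling. Her
Theorem~1 states that the average $\hat Y^{(B)}$ of \eqref{eq:ts} over $B$
independent splits satisfies
\begin{equation}\label{eq:decomp}
V(\hat Y^{(B)})=V_1+\frac{E_p(V_2)}{B},\qquad
V_1=V_p\{E_q(\YT\mid s)\},\quad V_2=V_q(\YT\mid s),
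\end{equation}
where $p$ and $q$ denote the two phases. This identity holds for any
algorithm, but it does not say how large $E_p(V_2)$ is. Her Theorem~2
evaluates $V_2$ for cell means whose cells do not depend on the split, and
her Corollary~3 gives the relative order $H/n$ for $H=o(n)$ fixed cells.

That paper leaves two questions about this order. The main one concerns
trees whose cells are grown on $s_1$. The natural conjecture formulated in
its discussion is that the order $H/n$ survives under a minimum-node-size
rule of the kind used by \citet{mcconville}, although its simulations
without such a rule show much larger shares. The other is the conjecture
that the share stays away from zero when node sizes are bounded.

Three lines of earlier work bear on these questions. The first gives
conditions under which the effect of fitting is negligible. The theory of
\citet{an} covers cross-fitting with general learners and designs, assuming
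that the predictions converge in mean square to a deterministic rule. The
second studies randomness due to splitting with independent data.
\citet{ritzwoller} control it under stability conditions, and
\citet{oconnell} separate the split noise of cross-validation by Hoeffding
order. The third concerns the instability of trees, including the cube-root
fluctuation of split points found by \citet{buhlmann} and \citet{banerjee}.
We know of no earlier result that bounds the split variance from below for
an arbitrary learner. Such a bound is needed to connect the third line with
\eqref{eq:decomp}. A fit can vary greatly between samples, and one must
exclude that this variation cancels among the splits of one sample.

We make three contributions. First, we supplement \eqref{eq:decomp} with a
two-sided bound on $E_p(V_2)$ that has optimal constants, holds at every
sample size, and places no condition on the learner. It implies that the
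second-phase share is at least a constant times the fraction of prediction
error caused by variability of the fit. Second, we use the bound to refute
the conjecture on adaptive trees and to prove the conjecture on bounded node
size for fixed cells. Third, we obtain a central limit theorem in which a
small second-phase share replaces the usual convergence assumption on the
learner.

The main tool is the orthogonal decomposition of finite-population
statistics \citep{bloznelis,filmus}. Restrictions of functions of fixed-size
subsets, which enter our argument, have also been studied by \citet{rao}.
Section~\ref{sec:setup} fixes notation, Section~\ref{sec:general} gives the
general bounds, and Section~\ref{sec:trees} treats trees.
Section~\ref{sec:varest} concerns variance estimation and
Section~\ref{sec:discussion} states what remains open. All proofs are in
the Appendix.

\section{Setup}\label{sec:setup}

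\subsection{Population, designs, and algorithms}

The values $(y_k,\bx_k)$, $k\in U=\{1,\dots,N\}$, are fixed. Except in
Section~\ref{sec:designs}, $s$ is a simple random sample without replacement
of size $n$, written $\SRS(n)$, and $s_1$ is $\SRS(n_1)$ from $s$. Put
$s_2=s\setminus s_1$, $n_2=n-n_1$ and $M=N-n_1$. We assume $n_1\ge1$,
$n_2\ge2$ and $N-n\ge2$. The mean and variance of a variable $z$ over a set
$A$ are $\bar z_A$ and $S^2_{z,A}$, the latter with divisor $\#A-1$. Three
design constants recur:
\begin{equation}\label{eq:const}
K=\frac{N(N-n)}{n},\qquad c=\frac{n_2N}{nM},\qquad
\gamma=\frac{n_2(n_2-1)(N-1)(N-2)}{n(n-1)(M-1)(M-2)}.
\end{equation}
Here $c$ is the weight in the composite representation of \citet{riano}.

An algorithm returns predictions $\hat m_{1k}=\hat m_1(\bx_k)$. These may be
any square-integrable functions of $s_1$ and of a random seed independent of
the samples. We write $\mathcal F$ for the $\sigma$-field generated by $s_1$
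and the seed. The seed is counted as part of the second phase.

\subsection{Difference estimators and instability}

For a nonrandom $g\in\mathbb R^N$, let
$\hat Y_g=\sum_Ug_k+\sum_s(y_k-g_k)/\pi_k$ be the difference estimator.
Define
\[
\Lambda=\min_gV(\YT-\hat Y_g),\qquad
\iota^2=\min_gE\,S^2_{\hat m_1-g,\,U\setminus s_1},\qquad
\tau^2=E\,S^2_{y-\hat m_1,\,U\setminus s_1}.
\]
Thus $\Lambda$ is the variance that no fixed set of predictions can
reproduce. The \emph{instability} $\iota^2$ measures the distance of the
out-of-sample predictions from the best nonrandom rule, ignoring a common
shift. The \emph{prediction error} $\tau^2$ satisfies $\iota^2\le\tau^2$, as
the choice $g=y$ shows. The \emph{second-phase share} is
\[
\rho=E_p(V_2)/V(\YT).
\]

\subsection{Asymptotic framework and assumptions}

The results of Section~\ref{sec:general} hold at finite sample sizes. In
later sections $n\to\infty$ along a sequence of populations, and we use the
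following conditions where indicated.

\medskip\noindent\textbf{(A1)} \emph{(Design.)} $n/N\to\kappa\in[0,1)$, and
$n_1=\lceil f_1n\rceil$ for a fixed $f_1\in(0,1)$.

\medskip\noindent\textbf{(A2)} \emph{(Boundedness.)} $|y_k|\le C_y$ and
$|\hat m_{1k}|\le C_y$ for a constant $C_y$.

\medskip
We write $a\lesssim b$ if $a\le Cb$ for all large $n$, with $C$ depending
only on the constants in the assumptions, and $a\asymp b$ if also
$b\lesssim a$. Under (A1), $K\asymp N^2/n$,
$c\to(1-f_1)/(1-f_1\kappa)$ and $\gamma/c^2\to1$.

\section{Design-based properties for an arbitrary algorithm}
\label{sec:general}

\subsection{Sharp bounds on the second-phase variance}

The quantity $\Lambda$ can be expressed through the training fit alone.

\begin{lemma}\label{lem:lambda}
For any nonrandom $g$, with $w=\hat m_1-g$,
\begin{equation}\label{eq:lambda}
V(\YT-\hat Y_g)=cK\,E\,S^2_{w,U\setminus s_1}
+\frac{n_1^2(N-n)^2}{n^2}\,V(\bar w_{s_1}-\bar w_{U\setminus s_1}).
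\end{equation}
In particular $\Lambda\ge cK\iota^2$.
\end{lemma}

The first term reflects variation of the predictions outside $s_1$. The
second reflects variation of the gap between their in-sample and
out-of-sample levels. Our main result shows that these two terms determine
the order of the second-phase variance.

\begin{theorem}\label{thm:main}
For every population and every algorithm,
\begin{equation}\label{eq:main}
\gamma\,\Lambda\;\le\;E_p(V_2)\;\le\;\Lambda .
\end{equation}
For every $(N,n,n_1)$ and every population with distinct $\bx_k$, each of
the two bounds is attained by some algorithm with $\Lambda>0$.
\end{theorem}

The upper bound is a projection inequality; the substance is in the lower
bound. Since $V(\YT)$ is the variance of the nearest difference estimator
plus $\Lambda$, averaging over all splits always removes at least the
fraction $\gamma$ of that excess. For an even split of a large sample with a
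small sampling fraction, $\gamma$ is about $1/4$.

The proof uses two structural facts. Given $\mathcal F$, the estimator is
affine in the membership indicators of $s_2$. If $V_2$ is small, the
estimator is also close to a function of $s$ alone. We show that the two
properties together force it to be nearly affine in the indicators of $s$.

\subsection{The second-phase share}

\begin{corollary}\label{cor:share}
For every population and every algorithm with $\tau^2>0$,
\begin{equation}\label{eq:share}
\frac{\gamma c^2}{6}\,\frac{\iota^2}{\tau^2}
\;\le\;\frac{\gamma c}{3}\,\frac{\Lambda}{K\tau^2+\Lambda}
\;\le\;\rho\;\le\;\frac2c\,\frac{\Lambda}{K\tau^2+\Lambda}.
\end{equation}
\end{corollary}

Under (A1), therefore, $\rho\asymp\min\{1,\Lambda/(K\tau^2)\}$, uniformly
over populations and learners. This covers adaptive trees, forests, and
procedures that tune or select a model within $s_1$.

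\subsection{Other designs}\label{sec:designs}

\begin{proposition}\label{prop:designs}
For every algorithm, $\gamma_*\Lambda\le E_p(V_2)\le\Lambda$ in each of the
following cases.

(a) Both phases are $\SRS$ within the same strata, independently across
strata and with any allocation such that $n_{1j}\ge1$, $n_{2j}\ge2$ and
$N_j-n_j\ge2$ in every stratum $j$. Here
$\gamma_*=\min_j n_{2j}(n_{2j}-1)/\{n_j(n_j-1)\}$.

(b) The first phase is Poisson with arbitrary $\pi_k\in(0,1)$, and sampled
units enter $s_1$ independently with probability $f_1\in(0,1)$. Here
$\gamma_*=(1-f_1)^2$.
\end{proposition}

\begin{remark}[A condition on the design is needed]
Suppose that a design with all $\pi_k<1$ has more than $N+1$ possible
samples, any two of which share fewer than $n_1$ units. Then $s_1$
identifies $s$. With distinct $\bx_k$, an algorithm can make $\YT$ any
function of $s$, and a non-affine function gives $V_2=0<\Lambda$.
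\end{remark}

\section{Second-phase variance for tree-type predictors}\label{sec:trees}

We consider the greedy regression tree (CART) of \citet{cart}, grown on
$s_1$ with minimum node size $k_n$. A split divides a node according to
whether $x_j\le t$. It is \emph{admissible} if each child contains at least
$k_n$ training units. Its \emph{gain} is the decrease in the residual sum of
squares, $n_Ln_R(\bar y_L-\bar y_R)^2/(n_L+n_R)$, computed from the training
counts and means of the children. Each node uses an admissible split of
largest gain, with ties broken uniformly and independently across nodes. A
node without an admissible split is a leaf and predicts its training mean.
The next condition links $k_n$ to the number $H$ of leaves.

\medskip\noindent\textbf{(A3)} \emph{(Node size.)}
$1.1\le n_1/(Hk_n)\le1.9$, and $N\ge3n$.

\subsection{Node size does not determine the order}

\begin{theorem}\label{thm:orders}
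Assume (A1), (A3) and $k_n/\log n\to\infty$, with $H$ even and $N$ a
multiple of $4H$. For every sequence $\alpha=\alpha_n\in[0,1/5]$ there are
populations with two covariates and $|y_k|\le3$ on which the tree has
exactly $H$ leaves with probability tending to one, and
\[
\rho\;\asymp\;\alpha^2+H/n .
\]
\end{theorem}

Every order from $H/n$ to one thus occurs, for node sizes ranging from just
above $\log n$ to a fixed fraction of $n$. In the construction, two
covariates predict $y$ equally well at the last split. The training sample
decides between them at random, however large the node is.

\subsection{A linear signal}

The populations of Theorem~\ref{thm:orders} contain ties, and their
regression function changes with $n$. The order $H/n$ also fails for a fixed
linear regression function without ties. A \emph{box} is a product of
intervals $(t,t']$ in $(0,1]^d$, and $|A|$ denotes its volume.

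\medskip\noindent\textbf{(A4)} \emph{(Linear population.)}
$\bx_k\in(0,1]^d$ and $y_k=\mu(\bx_k)+\varepsilon_k$, with uniformly bounded
$\varepsilon_k$. The function $\mu(\bx)=b_0+\sum_{j=1}^db_jx_j$ is fixed,
its slopes are positive, and no ratio of two of them is an integer power of
$2$. For a fixed $\sigma>0$ and $(e_0,e_1,e_2)=(1,0,\sigma^2)$, uniformly
over boxes,
\[
\Bigl|\frac1N\sum_{k:\,\bx_k\in A}\varepsilon_k^i-e_i|A|\Bigr|
\lesssim\sqrt{\frac{|A|}{n}}+\frac{(\log n)^d}{n},\qquad i=0,1,2 .
\]

For example, (A4) holds for any even $N\ge3n$ if two units with errors
$\pm\sigma$ are placed at each of $N/2$ points whose discrepancy is
$O\{(\log N)^d/N\}$. Such points were constructed by \citet{halton}.

\begin{theorem}\label{thm:linear}
Assume (A1), (A3) and (A4). Let $H$ be a power of $2$ with
$2\le H\le n^\beta$ for a fixed $\beta<d/(d+2)$. Then the tree has exactly
$H$ leaves with probability tending to one, and
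\[
r_n\;\lesssim\;\rho\;\lesssim\;r_n\,H(\log n)^3,\qquad
r_n=n^{-1/3}H^{(d-4)/(3d)}
=\frac Hn\Bigl(\frac{n}{H^{1+2/d}}\Bigr)^{2/3}.
\]
In particular $\rho/(H/n)\to\infty$, and $\rho=n^{-1/3+o(1)}$ whenever
$H=n^{o(1)}$.
\end{theorem}

With a bounded number of leaves, refitting the cells changes the exponent of
the share from $-1$ to $-1/3$. For $d\ge2$ the theorem also covers the rule
$k_n=n^{11/20}$ of \citet{mcconville}, along the infinitely many $n$ for
which (A3) holds with $H$ a power of $2$. When $d=2$ it gives
$\rho\gtrsim n^{-29/60}$, whereas $H/n\asymp n^{-33/60}$.

\subsection{Bounded node size}

The second conjecture of \citet{riano} concerns the boundary $H\asymp n$ of
her fixed-cell result.

\begin{theorem}\label{thm:bounded}
Assume (A1). Let $U_1,\dots,U_H$ be fixed cells whose sizes satisfy
$\max(3,c_1N/n)\le N_h\le c_2N/n$ for positive constants $c_1,c_2$. Let each
cell that meets $s_1$ predict its training mean.

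(i) Whatever the other cells predict,
$\iota^2\gtrsim\bar S^2:=H^{-1}\sum_hS^2_{y,U_h}$. Hence $\rho\gtrsim1$ if
(A2) holds and $\bar S^2\gtrsim1$.

(ii) If the other cells predict $\bar y_{s_1}$, then $\rho\gtrsim1$
uniformly over all nonconstant $y\in\mathbb R^N$.
\end{theorem}

Part (ii) uses the empty-cell convention of \citet{riano}. The theorem
concerns her working design, in which $s_1$ is $\SRS$ from all of $s$. If
instead $\lceil f_1n_h\rceil$ training units are drawn within each cell, the
conclusion can fail through rounding: $s_1=s$ whenever all
$N_h<1/(1-f_1)$.

\section{Variance estimation}\label{sec:varest}

The replication estimator $\hat V_2^{\mathrm{rep}}$ of \citet{riano} is the
sample variance of $\YT$ over independent redraws of the second phase. It is
unbiased for $E_p(V_2)$, so Theorem~\ref{thm:main} gives
\[
E(\hat V_2^{\mathrm{rep}})\le\Lambda\le E(\hat V_2^{\mathrm{rep}})/\gamma .
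\]
Resplitting the observed sample therefore measures, in expectation and up to
a known factor, how far the estimator is from a difference estimator. When
that distance is small, a normal limit follows.

\begin{corollary}\label{cor:clt}
Assume (A1), (A2), $\tau^2\gtrsim1$ and $\rho\to0$, and let
$\hat V_0=KS^2_{y-\hat m_1,s_2}$. Then $\hat V_0/V(\YT)\to1$ in probability,
and $\{\YT-E(\YT)\}/\hat V_0^{1/2}$ converges in law to $N(0,1)$.
\end{corollary}

The limit is centred at the design expectation. An interval for $Y$
additionally requires the bias to be small relative to the standard error.

\section{Discussion}\label{sec:discussion}

The cost of a single split is equivalent to $\Lambda$ for every learner, and
it is bounded below by the instability of the fit. The number of cells
describes that instability when the cells are fixed. For a refitted tree,
the choice of split variables and the placement of thresholds can each
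dominate it, even under a growing minimum node size.

Some questions remain. The bounds of Theorem~\ref{thm:linear} differ by the
factor $H(\log n)^3$, so they identify the exponent only for $H=n^{o(1)}$.
For adaptive trees with bounded leaves, Corollary~\ref{cor:share} reduces
the lower bound on the share to one on $\iota^2$, which we have not
supplied. We also do not know whether \eqref{eq:main} has an analogue for
fixed-size unequal-probability designs such as rejective sampling.

\appendix
\section{Proofs}

\subsection{Preliminaries}

\noindent\textbf{(P1)} \emph{(Nested samples.)} The set $s_1$ is
$\SRS(n_1)$ from $U$. Given $\mathcal F$, the set $s_2$ is $\SRS(n_2)$ from
$U\setminus s_1$. Under $\SRS$, a sample variance is unbiased for the
variance of the set sampled.

\medskip\noindent\textbf{(P2)} \emph{(Lower bounds on instability.)} Writing
a variance as a sum over pairs gives, for any random vector $w$,
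\begin{equation}\label{eq:pairs}
E\,S^2_{w,U\setminus s_1}=\frac1{N(N-1)}\sum_{k<k'}
E\{(w_k-w_{k'})^2\mid k,k'\notin s_1\}.
\end{equation}
Taking $w=\hat m_1-g$, we obtain
\begin{equation}\label{eq:pairvar}
\iota^2\ge\frac1{N^2}\sum_{k<k'}
V(\hat m_{1k}-\hat m_{1k'}\mid k,k'\notin s_1).
\end{equation}
Next, let $(s_1',\hat m_1')$ have the law of $(s_1,\hat m_1)$, under any
coupling. Then
\begin{equation}\label{eq:copies}
\iota^2\ge\frac1{4N}\,E\min_{a\in\mathbb R}
\sum_{k\notin s_1\cup s_1'}(\hat m_{1k}-\hat m'_{1k}-a)^2 .
\end{equation}
Indeed, with $w'=\hat m_1'-g$ and
$a=\bar w_{U\setminus s_1}-\bar w'_{U\setminus s_1'}$, the sum is at most
$2N(S^2_{w,U\setminus s_1}+S^2_{w',U\setminus s_1'})$.

\medskip\noindent\textbf{(P3)} \emph{(Orthogonal decomposition.)} Let
$\mathcal E_r$ be the span of the set functions
\[
\phi(A)=\prod_{i=1}^r\{\mathbf 1(a_i\in A)-\mathbf 1(a_i'\in A)\},
\qquad a_1,a_1',\dots,a_r,a_r'\in U\ \text{distinct}.
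\]
Under $\SRS(n)$, the space of functions of $s$ is the orthogonal direct sum
of $\mathcal E_0,\dots,\mathcal E_{\min(n,N-n)}$ \citep{filmus}. The affine
functions of the indicators $I_k=\mathbf 1(k\in s)$ form
$\mathcal E_0\oplus\mathcal E_1$.

\medskip\noindent\textbf{(P4)} \emph{(Sample sums.)} Let $z$ be nonrandom,
bounded by a constant, and zero outside $A\subset U$. Put $\nu=n_1\#A/N$ and
$X=\sum_kz_k\{\mathbf 1(k\in s_1)-n_1/N\}$. The following hold with a
constant $C$ depending only on the bound, and likewise for $s$.

(a) $\Pr\{|X|>C(\sqrt{\nu t}+t)\}\le2e^{-t}$ for $t>0$, and hence
$EX^4\lesssim\nu^2+1$. This is Bernstein's inequality, which applies without
replacement by \citet[Theorem~4]{hoeffding}.

(b) The Kolmogorov distance between $X/V(X)^{1/2}$ and $N(0,1)$ is at most
$C/V(X)^{1/2}$ \citep{hoglund}.

(c) For any fixed ordering of the units, the probability that some partial
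sum of $X$ exceeds $x$ in absolute value is at most $C\nu/x^2$. The
indicators are negatively associated \citep{joagdev}, so this follows by
applying the maximal inequality of \citet{matula} to the positive and
negative parts of $z$.

\subsection{Proof of Lemma~\ref{lem:lambda}}

We have $\YT-\hat Y_g=\sum_Uw_k-(N/n)\sum_sw_k$. By (P1), its variance given
$\mathcal F$ is
\[
(N/n)^2n_2(1-n_2/M)S^2_{w,U\setminus s_1}=cKS^2_{w,U\setminus s_1}.
\]
Since $1-c=n_1(N-n)/(nM)$, its mean given $\mathcal F$ is
\[
\Bigl(1-\frac Nn\Bigr)\sum_{s_1}w_k+(1-c)\sum_{U\setminus s_1}w_k
=\frac{n_1(N-n)}{n}(\bar w_{U\setminus s_1}-\bar w_{s_1}).
\]
The law of total variance gives \eqref{eq:lambda}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work with square-integrable statistics and $\|Z\|^2=EZ^2$. Let
$\mathcal S$ be the space of functions of $s$. Let $\mathcal L$ be the space
of statistics $a+\sum_{k\in s_2}a_k$ with $\mathcal F$-measurable
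coefficients. Let $\mathcal D\subset\mathcal S\cap\mathcal L$ be the space
of affine functions of the $I_k$ with nonrandom coefficients; its elements
are the difference estimators plus constants. Orthogonal projections are
written $P_{\mathcal L}$ and $P_{\mathcal D}$. Then $\YT\in\mathcal L$ and
$\Lambda=\|\YT-P_{\mathcal D}\YT\|^2$. Steps 1--3 prove that
\begin{equation}\label{eq:angle}
\|P_{\mathcal L}R\|^2\le(1-\gamma)\|R\|^2
\qquad\text{for }R\in\mathcal S,\ R\perp\mathcal D,
\end{equation}
with equality on $\mathcal E_2$. We write $R_r$ for the component of $R$ in
$\mathcal E_r$.

\medskip\emph{Step 1: conditioning on a subsample.} Order $s$ at random and
let $s_{(m)}$ consist of its first $m$ units, with $s_{(n_1)}=s_1$. Take
$\phi$ as in (P3). Deleting a uniform unit from a set of size $t$ multiplies
$\phi$, on average, by $1-r/t$. Adding a uniform outside unit to a set of
size $t-1$ multiplies it, on average, by $1-r/(N+1-t)$. To see this, note
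that if $\phi\ne0$ on the starting set, exactly $r$ choices turn it to zero
and the rest leave it unchanged. If $\phi=0$, some transposition
$(a_i\,a_i')$ fixes the set and reverses the sign of $\phi$, so the average
is zero.

Put $u_t=t(N+1-t)$. The product of the two factors is $1-u_r/u_t$. Hence the
operator $R\mapsto E\{E(R\mid s_{(m)})\mid s\}$ is a scalar on each
$\mathcal E_r$, and
\begin{equation}\label{eq:eigen}
\|E(R\mid s_{(m)})\|^2=\sum_r\lambda_r(m)\|R_r\|^2,\qquad
\lambda_r(m)=\prod_{t=m+1}^n\Bigl(1-\frac{u_r}{u_t}\Bigr).
\end{equation}
The products telescope to
\[
\lambda_1(m)=\frac{m(N-n)}{n(N-m)},\qquad
\lambda_2(m)=\frac{m(m-1)(N-n)(N-n-1)}{n(n-1)(N-m)(N-m-1)},
\]
and $\lambda_r(m)=0$ for $r>m$.

\medskip\emph{Step 2: projection on $\mathcal L$.} Given $s_1$, decompose
$R$ as a function of $s_2$, using (P3) for $\SRS(n_2)$ from $M$ units. If
$Q^0R$ and $Q^1R$ are the components of degrees $0$ and $1$, then
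$Q^0R=E(R\mid s_1)$ and $P_{\mathcal L}R=Q^0R+Q^1R$. Apply \eqref{eq:eigen}
to this conditional design with $m=1$, and average over $s_1$. Conditioning
$R$ on $s_1$ and one random unit of $s_2$ gives $E(R\mid s_{(n_1+1)})$, so
\[
\|E(R\mid s_{(n_1+1)})\|^2=\|Q^0R\|^2+\theta\|Q^1R\|^2,\qquad
\theta=\frac{N-n}{n_2(M-1)}.
\]
Solve for $\|Q^1R\|^2$ and use \eqref{eq:eigen} at $m=n_1$ and $m=n_1+1$.
Since $\theta^{-1}-1=(n_2-1)M/(N-n)$ and $u_{n_1+1}=(n_1+1)M$, the result is
\begin{equation}\label{eq:F}
\|P_{\mathcal L}R\|^2=\sum_rF(u_r)\|R_r\|^2,\qquad
F(u)=\Bigl\{1+\frac{(n_2-1)u}{(n_1+1)(N-n)}\Bigr\}
\prod_{t=n_1+2}^n\Bigl(1-\frac u{u_t}\Bigr).
\end{equation}

\medskip\emph{Step 3: degree two is extremal.} For $n_1+2\le r\le n$ we have
$F(u_r)=0$. The remaining degrees satisfy $r\le r^*=\min(n_1+1,N-n)$, where
$2\le r^*\le N/2$. The identity $u_t-u_r=(t-r)(N+1-t-r)$ shows that
$u_0<\dots<u_{r^*}<u_t$ for all $n_1+2\le t\le n$. On $[0,u_{r^*}]$,
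therefore, $F$ is a product of positive affine functions and $\log F$ is
concave. Also $F(u_0)=F(u_1)=1$, because $\mathcal D\subset\mathcal L$. Thus
$F$ is nonincreasing on $[u_1,u_{r^*}]$, and $F(u_r)\le F(u_2)$ for every
degree $r\ge2$.

To evaluate $F(u_2)$, put $z_0=n_1(N-n-1)$, $z_1=n_2(N-1)$ and
$z_2=(n_2-1)(N-2)$. Expansion gives
\begin{gather*}
z_0+z_1=n(M-1),\qquad z_0+z_2=(n-1)(M-2),\\
z_0+z_1+z_2=(n_1+1)(N-n)+2(n_2-1)(N-1).
\end{gather*}
With $u_2=2(N-1)$ and the formula for $\lambda_2(n_1+1)$, we get
\[
F(u_2)=\frac{z_0(z_0+z_1+z_2)}{(z_0+z_1)(z_0+z_2)}
=1-\frac{z_1z_2}{(z_0+z_1)(z_0+z_2)}=1-\gamma .
\]
This proves \eqref{eq:angle} and shows that $0<\gamma<1$.

\medskip\emph{Step 4: the two bounds.} Let $Z=\YT-P_{\mathcal D}\YT$ and
$R=E(Z\mid s)$. Then $Z\in\mathcal L$, both $Z$ and $R$ are orthogonal to
$\mathcal D$, and $E_p(V_2)=\|Z\|^2-\|R\|^2$. By \eqref{eq:angle},
\[
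\|R\|^2=\langle Z,R\rangle=\langle Z,P_{\mathcal L}R\rangle
\le\sqrt{1-\gamma}\,\|Z\|\,\|R\| .
\]
Hence $0\le\|R\|^2\le(1-\gamma)\Lambda$, which is \eqref{eq:main}.

\medskip\emph{Step 5: sharpness.} With distinct $\bx_k$, every
$Z=a+\sum_{s_2}a_k$ in $\mathcal L$ equals $\YT-\hat Y_0$ for some
algorithm, where $\hat Y_0$ is the difference estimator with $g=0$. Set
$\hat m_{1k}=-na_k/N$ outside $s_1$, and match $a$ through the predictions
on $s_1$, whose coefficient is $1-N/n\ne0$.

Take $Z=P_{\mathcal L}R$ with $0\ne R\in\mathcal E_2$. Then
$Z\perp\mathcal D$ and $\|Z\|^2=(1-\gamma)\|R\|^2>0$. Polarizing
\eqref{eq:F} gives $E(Z\mid s)=(1-\gamma)R$, so $E_p(V_2)=\gamma\Lambda$.
For the upper bound, let $Z$ be a nonzero element of $\mathcal E_1$ times a
random sign supplied by the seed. Then $E(Z\mid s)=0$ and
$E_p(V_2)=\Lambda>0$. \qed

\subsection{Proof of Proposition~\ref{prop:designs}}

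Step 4 above does not use the design, so it suffices to prove
\eqref{eq:angle} with $\gamma_*$.

(a) In stratum $j$, let $Q_j^0,Q_j^1$ be the projections of Step 2, and let
$Q_j^2$ project on the remaining conditional degrees. By \eqref{eq:eigen}
and \eqref{eq:F}, a function $R$ of the sample in that stratum satisfies
$\|Q_j^iR\|^2=\sum_rp_{ji}(r)\|R_r\|^2$, where $(p_{ji}(r))_{i=0,1,2}$ is a
probability vector. These formulas and Step 3 give
$p_{j1}(1)\ge n_{2j}/n_j\ge\sqrt{\gamma_*}$, and $p_{j2}(r)\ge\gamma_*$ for
$r\ge2$.

By independence, $\mathcal S$ is the orthogonal sum of the spaces
$\bigotimes_j\mathcal E_{r_j}$, and $\mathcal D$ is the sum of those with
$\sum r_j\le1$. Likewise $P_{\mathcal L}$ is the sum of
$\bigotimes_jQ_j^{i_j}$ over $\sum i_j\le1$. Thus
$R\mapsto E(P_{\mathcal L}R\mid s)$ acts on $\bigotimes_j\mathcal E_{r_j}$
as the scalar $\Pr(\sum J_j\le1)$, where the $J_j$ are independent and
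$\Pr(J_j=i)=p_{ji}(r_j)$. If $\sum r_j\ge2$, then some $r_j\ge2$ or two of
the $r_j$ equal $1$. In both cases $\Pr(\sum J_j\ge2)\ge\gamma_*$.

(b) Use the same argument with each unit as a stratum. Only degrees $0$ and
$1$ occur, and
$p_{k1}(1)=E\{V(I_k\mid s_1)\}/V(I_k)=(1-f_1)/(1-f_1\pi_k)\ge1-f_1$. \qed

\subsection{Proof of Corollary~\ref{cor:share}}

Let $D=P_{\mathcal D}\YT$, so that $V(\YT)=V(D)+\Lambda$. Consider the
seminorm given by $\|Z\|_*^2=E\,V(Z\mid\mathcal F)$. The calculation of
Lemma~\ref{lem:lambda} and (P1) give $\|\YT\|_*^2=cK\tau^2$ and
$\|D\|_*^2=cV(D)$, while $\|\YT-D\|_*^2\le\Lambda$. By the triangle
inequality, $V(D)\le2K\tau^2+2\Lambda/c$. Also
$V(\YT)\ge\max(cK\tau^2,\Lambda)$. As $c\le1$,
\[
\frac c2(K\tau^2+\Lambda)\le V(\YT)\le\frac3c(K\tau^2+\Lambda).
\]
Together with \eqref{eq:main}, this gives the last two inequalities in
\eqref{eq:share}. The first follows from $\Lambda\ge cK\iota^2$ and
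$c\iota^2\le\tau^2$. \qed

\subsection{Proof of Theorem~\ref{thm:orders}}

Divide $U$ into $G=H/2$ blocks of equal size. Divide each block equally
among the eight patterns $(v_1,v_2,\varepsilon)\in\{-1,1\}^3$. In block $i$,
set
\[
\bx=(i+v_1/4,\ i+v_2/4),\qquad y=(-1)^i+\alpha(v_1+v_2)+\varepsilon .
\]
A \emph{half} of a block fixes one of $v_1,v_2$, and a \emph{quarter} fixes
both.

\medskip\emph{Step 1: the fitted tree.} Apply (P4a) to the quarters and to
the $O(H^2)$ nonempty sets $\{k:t<x_{kj}\le t'\}$. With probability
$1-O(n^{-4})$, each such set with expected training count $\nu$ has training
count $\nu\{1+o(1)\}$, and its training mean is within
$O(\sqrt{\log n/\nu})$ of its population mean. We work on this event. Every
covariate value then occurs in $s_1$.

Consider a node made of $J\ge2$ consecutive blocks. A split on either
covariate cuts it after $t\in\{\frac12,1,\dots,J-\frac12\}$ blocks. Let
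$T(t)$ be the population total of $y$ to the left of the cut within the
node, divided by the block size. The square root of the gain, divided by
$\sqrt{n_1/G}$, equals
\[
\Gamma(t)+o(1),\qquad
\Gamma(t)=\Bigl|T(t)-\frac tJT(J)\Bigr|\sqrt{\frac{J}{t(J-t)}},
\]
uniformly over nodes and cuts. When $\alpha=0$, up to an overall sign,
$T(t)$ is $1$ at odd integers, $0$ at even integers and $1/2$ at
half-integers. Hence $\Gamma(1)^2$ is $J/(J-1)$ for even $J$ and $(J-1)/J$
for odd $J$, so $\Gamma(1)^2\ge2/3$. In both cases the largest value at a
half-integer is
\[
\Gamma(1/2)^2=\frac{J-1}{2J-1}\,\Gamma(1)^2\le\tfrac12\Gamma(1)^2 .
\]
A positive $\alpha$ changes $T$ only at half-integers, by $\alpha/2$, and so
changes $\Gamma$ there by at most $\alpha$. The cut at $t=1$ is admissible,
and $(1-2^{-1/2})\sqrt{2/3}>1/5$. The selected cut is therefore between
blocks.

By induction the tree separates all blocks. By (A3), every half contains at
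least $k_n$ and fewer than $2k_n$ training units. Each block is thus split
once, on $v_1$ or $v_2$, and there are $H$ leaves.

Call a block \emph{balanced} if its four quarter counts in $s_1$ are within
$5\%$ of their expectations. Let $\tilde m$ use the better of the two splits
in each balanced block, with a fair coin for ties, and equal $(-1)^i$ on an
unbalanced block $i$. We can couple the coins so that $\tilde m=\hat m_1$
with probability $1-O(n^{-4})$. Replacing $\hat m_1$ by $\tilde m$ then
changes $\iota$, $\tau$ and $\sqrt\Lambda/N$ by $O(n^{-2})$. This is
negligible below, so we make the replacement.

\medskip\emph{Step 2: prediction error.} In a balanced block, $s_1$ contains
at most $35\%$ of each quarter, since $N\ge3n$. For each sign of
$\varepsilon$, at least $15\%$ of the quarter has that sign and lies outside
$s_1$. As $\tilde m$ is bounded and constant on quarters, $\tau^2\asymp1$.

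\medskip\emph{Step 3: upper bound.} Let $g=(-1)^i$ on block $i$. Then
$\YT-\hat Y_g=\sum_iW_i$, where $W_i$ is the sum of
$(1-NI_k/n)(\tilde m_k-g_k)$ over block $i$. Given the numbers of units of
$s_1$ and $s_2$ in every block, the $W_i$ are independent. They are also
centred, because reversing $(v_1,v_2,\varepsilon)$ within block $i$
preserves balance and gains and reverses $W_i$.

For a half $A$ of block $i$, put $D_A=\#A-(N/n)\#(s\cap A)$. Summing over
the four halves,
\[
|W_i|\lesssim\sum_A|D_A|
\Bigl(\alpha+\frac1{k_n}\Bigl|\sum_{s_1\cap A}\varepsilon_k\Bigr|\Bigr).
\]
Cauchy--Schwarz and (P4a) give
$EW_i^2\lesssim(N/n)^2k_n(\alpha^2+1/k_n)$. Since $Gk_n\asymp n$, we obtain
$\Lambda\lesssim K(\alpha^2+H/n)$.

\medskip\emph{Step 4: lower bound.} Fix a bijection of $U$ that exchanges
$v_1$ and $v_2$ and preserves blocks and $\varepsilon$. Let $s_1'$ be the
image of $s_1$, and reverse the coins. On a balanced block the two fits
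differ by $\pm B(v_1-v_2)$, where $2B$ is the difference between the two
selected half means. At least $30\%$ of each quarter lies outside
$s_1\cup s_1'$, and the difference takes both values $2B$ and $-2B$. The
block therefore contributes at least a constant times $B^2N/G$ to the sum in
\eqref{eq:copies}, whatever $a$ is.

Let $2B_1$ be the training mean on $v_1=1$ minus that on $v_1=-1$. Balance
and maximality of the gain imply $B^2\gtrsim B_1^2$. Given balanced quarter
counts, $B_1$ has mean at least $0.95\alpha$. Its conditional variance is of
order $1/k_n$, because the quarters are sampled independently with fractions
at most $0.35$. A block is balanced with probability tending to one, so
$\iota^2\gtrsim\alpha^2+H/n$. Corollary~\ref{cor:share} completes the
proof. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Put
\[
\ell=\log n,\qquad h=H^{-1/d},\qquad \delta=(nh^{d-1})^{-1/3},\qquad
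\eta=2\ell^2\delta .
\]
Then $r_n=h\delta$. Since $\delta/h=(nh^{d+2})^{-1/3}$, both $\eta/h$ and
$\eta$ are at most a fixed negative power of $n$ for large $n$.

The \emph{reference tree} has depth $L=\log_2H\le2\ell$. Starting from the
cube, it bisects each box along the coordinate that maximizes $b_j$ times
the side length. By (A4), the largest of these products exceeds the others
by a factor bounded away from one. The ratio of the largest to the smallest
never exceeds $\max(2,\max b_j/\min b_j)$. At depth $i$, therefore, all
boxes are congruent, with sides of order $h_i=2^{-i/d}\ge h$.

For a box $A$, let $n_A$ and $\hat y_A$ be its training count and mean, and
let $\mu_A$ be the value of $\mu$ at its centre. Let $g$ equal $\mu_A$ on
each reference leaf $A$. When the split coordinate is $j$, we write
$A(t,t']=A\cap\{t<x_j\le t'\}$.

\medskip\emph{Step 1: uniform concentration.} Define
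\[
\Delta_1(A)=n_A-n_1|A|,\qquad
\Delta_y(A)=\sum_{k\in s_1,\ \bx_k\in A}y_k-n_1|A|\mu_A .
\]
There is an event $\Omega$, determined by $s_1$ and of probability
$1-O(n^{-4})$, on which all boxes satisfy
\begin{equation}\label{eq:unif}
|\Delta_1(A)|+|\Delta_y(A)|\lesssim\sqrt{n|A|\ell}+\ell^d .
\end{equation}
For counts and sums of $\varepsilon_k$, apply (P4a) and (A4) to the at most
$(n+1)^{2d}$ boxes with corners on the grid of mesh $1/n$. Any other box
differs from a grid box inside it, possibly empty, by a subset of $2d$ grid
slabs of thickness $1/n$. Each slab contains $O(\ell^d)$ training units. For
the linear part of $y$, use
\begin{equation}\label{eq:layer}
x_j=\int_0^1\mathbf 1(x_j>t)\,dt .
\end{equation}
By \eqref{eq:layer} and (A4), we also have
$|E\Delta_1(A)|+|E\Delta_y(A)|\lesssim\sqrt{n|A|}+\ell^d$. On $\Omega$, every
box with $n|A|\ge\ell^{2d}$ has $n_A=n_1|A|\{1+o(1)\}$ and
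\begin{equation}\label{eq:mean}
\hat y_A-\mu_A=\frac{\Delta_y(A)-\mu_A\Delta_1(A)}{n_A}
=O\Bigl(\sqrt{\frac{\ell}{n|A|}}\Bigr).
\end{equation}

\medskip\emph{Step 2: the fitted tree follows the reference tree.} We claim
that, on $\Omega$, the two trees have the same shape and split coordinates,
and their thresholds differ by at most $\eta$. Suppose inductively that a
fitted node $A$ at depth $i<L$ has faces within $i\ell\delta=o(h)$ of the
reference faces. Denote its side lengths by $a_j$.

The children of an admissible split satisfy \eqref{eq:mean}, by
\eqref{eq:unif} and $k_n\asymp nh^d\ge n^{2/(d+2)}$. For such a split at
proportion $p$ of side $j$, the square root of the gain is
\[
\{1+o(1)\}\sqrt{n_1|A|p(1-p)}\;b_ja_j/2+O(\sqrt\ell).
\]
Here $\sqrt\ell=o(\sqrt{n|A|}\,h_i)$, and by (A3) all splits with
$|p-\frac12|\le0.02$ are admissible. The selected split thus uses the
reference coordinate and has $p=\frac12+o(1)$. Its child means satisfy
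$\bar y_L<\bar y_R$.

Let $\hat t$ be its threshold. For admissible $t<\hat t<t'$, whenever the
slab concerned meets $s_1$,
\begin{equation}\label{eq:opt}
\hat y_{A(t,\hat t]}\;\le\;\frac{\bar y_L+\bar y_R}{2}\;\le\;
\hat y_{A(\hat t,t']} .
\end{equation}
Otherwise, moving that slab to the other child would lower the residual sum
of squares even with the two fitted values held fixed.

Let $t_0$ be the midpoint of side $j$ of $A$, and suppose that
$z=\hat t-t_0>\ell\delta$. By \eqref{eq:mean}, the middle term of
\eqref{eq:opt} is $\mu_A+b_jz/2$, and the left term with $t=t_0+z/2$ is
$\mu_A+3b_jz/4$, both up to $O(\sqrt{\ell/(nh^{d-1}z)})$. Hence
$z^3\lesssim\ell\delta^3$, a contradiction. The case $z<-\ell\delta$ is
symmetric. So $\hat t$ is within $(i+1)\ell\delta$ of the reference
threshold, which completes the induction.

At depth $L$, every node has $\{1+o(1)\}n_1/H<2k_n$ training units and is a
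leaf. By \eqref{eq:mean} and $(nh^d)^{-1}=\delta^3/h\le\delta^2$, its
prediction is within $O(\eta)$ of the value of $g$ on the corresponding
reference leaf.

\medskip\emph{Step 3: the last thresholds fluctuate on the scale $\delta$.}
Fix a reference node $A^0$ at depth $L-1$, with threshold $t^0$. On
$\Omega$, let $A$ and $\hat t$ be the corresponding fitted node and
threshold. We show that there are constants $\zeta,p_0\in(0,1)$ such that,
for every such node and all large $n$,
\begin{equation}\label{eq:anti}
\Pr(\Omega,\ |\hat t-t|>\zeta\delta)\ge p_0
\qquad\text{for all nonrandom $t$ with }|t-t^0|\le\eta .
\end{equation}
Put $\nu=n_1|A^0(t,t+\delta]|\asymp\delta^{-2}$ and
$\Delta=\Delta_y-\mu_{A^0}\Delta_1$. For $|u-t^0|\le2\eta$, define
\[
X(u)=\Delta(A^0(u-\delta,u])-\Delta(A^0(u,u+\delta]),\qquad
X^\circ(u)=X(u)-EX(u).
\]
By Step 1, $EX(u)=O(\sqrt\nu)$ uniformly in $u$.

On $\Omega$, apply the identity in \eqref{eq:mean} to
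$A(\hat t-\delta,\hat t]$ and $A(\hat t,\hat t+\delta]$. Each differs from
the corresponding slab of $A^0$ by boundedly many boxes of relative volume
$O(\eta/h)$. Its central value of $\mu$ is $\mu_{A^0}+O(\eta)$, and its
training count is $\nu\{1+o(1/\ell)\}$. Using \eqref{eq:unif}, we get
\[
\hat y_{A(\hat t-\delta,\hat t]}-\hat y_{A(\hat t,\hat t+\delta]}
=-b_j\delta+X(\hat t)/\nu+o(\nu^{-1/2}).
\]
The left side is nonpositive by \eqref{eq:opt}, and
$\nu\delta\asymp\sqrt\nu$. Thus, for a constant $C_1>0$,
\begin{equation}\label{eq:nec}
X^\circ(\hat t)\le C_1\sqrt\nu\qquad\text{on }\Omega .
\end{equation}

For fixed $t$, $X^\circ(t)$ is a sum as in (P4), with
$z_k=\pm(y_k-\mu_{A^0})$ on $A^0(t-\delta,t+\delta]$. There
$z_k^2\ge\varepsilon_k^2+2\varepsilon_k\{\mu(\bx_k)-\mu_{A^0}\}$, so (A4)
and \eqref{eq:layer} give
$N^{-1}\sum_Uz_k^2\ge\{2\sigma^2+o(1)\}\nu/n_1$. Moreover
$\bar z_U^2=O(\nu^2/n^2)=o(\nu/n)$. Hence $V\{X^\circ(t)\}\asymp\nu$, and
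(P4b) gives a constant $p_0>0$ with
\[
\Pr\{X^\circ(t)>(C_1+1)\sqrt\nu\}\ge3p_0 .
\]
On either side of $t$, the increment $X^\circ(u)-X^\circ(t)$ for
$|u-t|\le\zeta\delta$ is a fixed combination of three centred partial sums.
Each runs over a slab with expected training count $\{\zeta+o(1)\}\nu$. By
(P4c),
\[
\Pr\Bigl\{\sup_{|u-t|\le\zeta\delta}|X^\circ(u)-X^\circ(t)|>\sqrt\nu\Bigr\}
\le C\zeta\le p_0
\]
for a small enough constant $\zeta$. With probability at least $p_0$,
therefore, $\Omega$ holds and $X^\circ>C_1\sqrt\nu$ throughout
$[t-\zeta\delta,t+\zeta\delta]$. By \eqref{eq:nec}, this proves
\eqref{eq:anti}.

\medskip\emph{Step 4: lower bound.} Use an independent copy in
\eqref{eq:copies}, marked by primes. Condition on that copy and apply
\eqref{eq:anti} with $t=\hat t'$. For each of the $H/2$ reference nodes at
depth $L-1$, with probability at least $p_0/2$, both $\Omega$ and $\Omega'$
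hold and $|\hat t-\hat t'|>\zeta\delta$.

Say $\hat t<\hat t'$. Consider the slabs $(\hat t-\zeta\delta,\hat t]$ and
$(\hat t,\hat t+\zeta\delta]$ of $A\cap A'$. The two fits differ by $o(h)$
on the first and by order $h$ on the second. For any $a$, then,
$|\hat m_1-\hat m_1'-a|\gtrsim h$ on at least one of them. By (A4),
\eqref{eq:unif} and $N\ge3n$, each slab contains at least a constant times
$Nh^{d-1}\delta$ units outside $s_1\cup s_1'$. Slabs of different nodes are
disjoint, so
\[
\iota^2\gtrsim H\cdot h^{d-1}\delta\cdot h^2=r_n .
\]
Since $\tau^2\lesssim1$, Corollary~\ref{cor:share} gives $\rho\gtrsim r_n$.

\medskip\emph{Step 5: upper bound.} The reference leaves form a grid, and on
$\Omega$ each fitted leaf meets at most $3^d$ of them. The function
$w=\hat m_1-g$ is constant on each of these $O(H)$ intersections. Where
corresponding leaves meet, the volume is $O(h^d)$ and $|w|\lesssim\eta$. On
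the other intersections, the volume is $O(h^{d-1}\eta)$ and
$|w|\lesssim h$.

Apply the count bound of Step 1 to $s$. With (A4), it shows that with
probability $1-O(n^{-4})$ every box $A$ satisfies
\[
\Bigl|\sum_{k:\,\bx_k\in A}(1-NI_k/n)\Bigr|
\lesssim\frac Nn\bigl(\sqrt{n|A|\ell}+\ell^d\bigr).
\]
On both events,
$|\YT-\hat Y_g|\lesssim Hh(N/n)\sqrt{nh^{d-1}\eta\ell}$. Otherwise this
difference is $O(N)$. Therefore
$\Lambda\lesssim KHh\eta\ell\asymp Kr_nH\ell^3$.

It remains to check that $\tau^2\gtrsim1$. Applying (A4) and
\eqref{eq:layer} in each reference leaf gives, uniformly for bounded $a$,
\[
\frac1N\sum_U(y_k-g_k-a)^2\ge
\frac1N\sum_U\bigl[\varepsilon_k^2
+2\varepsilon_k\{\mu(\bx_k)-g_k-a\}\bigr]=\sigma^2+o(1).
\]
By (P1), $E\,S^2_{y-g,U\setminus s_1}\ge\sigma^2+o(1)$. The description of
$w$ above gives $E\,S^2_{w,U\setminus s_1}=o(1)$. The triangle inequality
yields $\tau\ge\sigma+o(1)$, and Corollary~\ref{cor:share} gives the upper
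bound. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

Take $k\in U_h$ and $k'\in U_{h'}$ with $h\ne h'$. Put $W=U_h\cup U_{h'}$
and $m=\#W\le2c_2N/n$. For a given $A\subset W$ of size $r\in\{0,2\}$,
\[
\Pr(s_1\cap W=A)\ge\prod_{i=0}^{r-1}\frac{n_1-i}{N-i}\cdot
\Bigl(1-\frac{n_1}{N-m}\Bigr)^{m}\gtrsim\Bigl(\frac nN\Bigr)^r,
\]
because $n_1/(N-m)$ is bounded away from one. If $A$ avoids $k$ and $k'$,
conditioning on $k,k'\notin s_1$ can only increase this probability.

When $A=\{i,i'\}$ with $i\in U_h\setminus\{k\}$ and
$i'\in U_{h'}\setminus\{k'\}$, the difference
$Z=\hat m_{1k}-\hat m_{1k'}$ equals $y_i-y_{i'}$. The number of such pairs
is of order $(N/n)^2$. Hence the law of $Z$ given $k,k'\notin s_1$ dominates
a constant multiple of the law of $y_i-y_{i'}$, with $i,i'$ independent and
uniform on these two sets.

(i) It follows that
$V(Z\mid k,k'\notin s_1)\gtrsim S^2_{y,U_h\setminus\{k\}}$. By (P1), the
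average of the right side over $k\in U_h$ is $S^2_{y,U_h}$. For large $n$,
at least $N/2$ units lie outside any cell. Summing in \eqref{eq:pairvar}
gives $\iota^2\gtrsim\bar S^2$. Under (A2), $\tau^2\lesssim1$, and
Corollary~\ref{cor:share} applies.

(ii) Now $Z=0$ when $A=\emptyset$, so the conditional law also dominates a
constant multiple of the point mass at zero. Thus
$V(Z\mid k,k'\notin s_1)\gtrsim E(y_i-y_{i'})^2$. After averaging over
$(k,k')$, the pair $(i,i')$ is uniform on $U_h\times U_{h'}$. By
\eqref{eq:pairvar},
\[
\iota^2\gtrsim\frac1{N^2}\sum_{i,i'\text{ in different cells}}
(y_i-y_{i'})^2\gtrsim S^2_{y,U}.
\]
For the last inequality, bound each same-cell term by
$2(y_i-y_j)^2+2(y_{i'}-y_j)^2$ and average over the units $j$ outside that
cell.

Conversely, Jensen's inequality gives, for $k\in U_h$,
\[
E(\hat m_{1k}-\bar y_U)^2\le
\frac1{N_h}\sum_{i\in U_h}(y_i-\bar y_U)^2+S^2_{y,U}.
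\]
Therefore $\tau^2\le(M-1)^{-1}E\sum_U(y_k-\hat m_{1k})^2\lesssim S^2_{y,U}$.
So $\iota^2/\tau^2\gtrsim1$, and Corollary~\ref{cor:share} applies. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}

We have $\tau^2\asymp1$, so Corollary~\ref{cor:share} gives $\Lambda=o(K)$.
Let $g$ attain $\Lambda$. By Lemma~\ref{lem:lambda},
$E\,S^2_{\hat m_1-g,U\setminus s_1}\to0$. By \eqref{eq:pairs} and (A2), there
is a unit $k'$ such that
\[
N^{-1}\sum_k(|g_k-g_{k'}|-2C_y)_+^2\to0 .
\]
Let $\tilde g$ be $g-g_{k'}$ truncated to $[-2C_y,2C_y]$. Then
$V(\hat Y_g-\hat Y_{\tilde g})=KS^2_{g-\tilde g,U}=o(K)$, and so
$V(\YT-\hat Y_{\tilde g})=o(K)$. Since $V(\YT)\ge cK\tau^2\gtrsim K$, the
variance $V(\hat Y_{\tilde g})=KS^2_{y-\tilde g,U}$ is asymptotic to
$V(\YT)$.

The values $y_k-\tilde g_k$ are bounded and their variance is bounded below.
By (P4b), the standardized $\hat Y_{\tilde g}$ is asymptotically normal, and
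hence so is the standardized $\YT$. Finally, (P1) and
Lemma~\ref{lem:lambda} give $E\,S^2_{\hat m_1-\tilde g,s_2}\to0$. Chebyshev's
inequality gives $S^2_{y-\tilde g,s_2}-S^2_{y-\tilde g,U}\to0$ in
probability. Thus $\hat V_0/V(\YT)\to1$ in probability, and Slutsky's lemma
completes the proof. \qed

\end{document}
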